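# AN OCCUPATION FORMULA FOR THE FISHER INFORMATION OF FRACTIONAL STOCHASTIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

We study the observed Fisher information for the parameter $\theta$ in the scalar equation $dX_t=\theta b(X_t)\,dt+dB_t$, where $B$ is a fractional Brownian motion with any Hurst parameter $H$. Let $s=1-1/(2H)$. Along almost every path of $B$, and for all $b$ in the Sobolev space $\mathbb H^s$ at once, we show that the information is an explicit multiple of the $\mathbb H^s$ energy of $b$ weighted by local time, up to a term of lower order. We deduce a criterion of Engelbert–Schmidt type for drifts of at most linear growth which are locally integrable or have local Sobolev regularity above $s-1/2$. For $\theta\neq0$, the equation has a solution equivalent in law to $B$ if and only if $b$ is locally in $\mathbb H^s$. If this condition fails at the starting point, every solution is singular with respect to $B$.

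**1. Introduction.** Likelihood inference for a diffusion rests on one additive functional, the observed Fisher information. If $B$ is a Brownian motion with local time $L$, then for the model

$$X_t=\theta\int_0^t b(X_u)\,du+B_t,\qquad 0\le t\le T,\tag{1}$$

the information along the path of $B$ is

$$\int_0^T b(B_t)^2\,dt=\int_{\mathbb R}b(x)^2L_T(x)\,dx.\tag{2}$$

This identity holds for all $b$ simultaneously. It leads to the zero–one law of Engelbert and Schmidt [9], which singles out $L^2_{\rm loc}$ as the class of drifts with finite information.

Tudor and Viens [22] studied the maximum likelihood estimator (MLE) in (1) when $B$ is a fractional Brownian motion (fBm) with Hurst parameter $H\in(0,1)$. The information is then

$$I_T(b)=\int_0^TQ_t^2\,dt,\qquad Q=K_H^{-1}\Big(\int_0^\cdot b(B_u)\,du\Big),$$

where $K_H$ is the Volterra operator of fBm. They construct the MLE when $b'$ is bounded. They recall that local times serve to control the information of ergodic diffusions, and in the fractional case they turn to the Malliavin calculus. Indeed, $Q_t$ depends on the whole past, so $I_T$ is no longer additive in time. We ask whether (2) nevertheless has a fractional counterpart, and for exactly which $b$ the likelihood exists.

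Several sufficient conditions are known. Nualart and Ouknine [20] apply Girsanov's theorem to drifts of linear growth when $H<1/2$, and to Hölder drifts of order above $1-1/(2H)$ when $H>1/2$. Mishura and Nualart [19] treat certain discontinuous drifts. The Hölder–Besov scale above $1-1/(2H)$ is covered in [6] and [10], Appendix C, and Han and Schied [11] give a criterion in terms of the paths of the drift. Most recently, for $H<1/2$, Butkovsky, Lê and Matsuda [3] proved Novikov's condition and strong well-posedness for integrable drifts; for time-independent drifts on the line they require $b\in L^p$ with $p\ge1$ and $p>2H/(1-H)$. Solutions with rougher drifts are studied in [1, 4, 5, 15] by methods which do not produce a likelihood. Upper bounds on the Sobolev regularity of compositions with irregular paths appear in [7, 12]. We know of no earlier necessary and sufficient condition, or pathwise expansion of $I_T$, for $H\ne1/2$.

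Put $s=1-1/(2H)$ and $\Lambda=(1-\partial_x^2)^{1/2}$. For every $H\in(0,1)$, we obtain the following.

- There is $\delta>0$ such that, almost surely, for all $b\in\mathbb H^s$,
$$I_T(b)=\kappa_H\int_{\mathbb R}|\Lambda^sb(x)|^2L_T(x)\,dx+O(\|b\|_{s-\delta}^2),$$
with an explicit constant $\kappa_H$ (Theorem 2).
- For $-(1-H)/2<\sigma<\min(H,1/2)$, composition with almost every path of $B$ is bounded from $\mathbb H^{\sigma/H}$ to $\mathbb H^\sigma$ on bounded time intervals. The exponent has no loss, and a converse holds where the local time is positive (Theorem 1).
- Let $\theta\ne0$, and let $b$ be a drift of at most linear growth in the class $\mathcal D$ of Section 2, which contains $L^1_{\rm loc}$. Then (1) has a solution equivalent in law to fBm if and only if $b\in\mathbb H^s_{\rm loc}$. If this fails at the origin, all solutions are singular (Theorem 3). For example, skew fBm, with $H<1/2$, has a likelihood exactly when $H<1/3$.
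- For compactly supported $b\in\mathbb H^s$ with nonzero integral, the growth rate of $I_T(b)$ under $\theta=0$ has a transition at $H=1/3$ (Proposition 3).

The main probabilistic step is an estimate, in all moments, showing that the position of fBm decouples from its short increments. The passage from there to the occupation formula is Fourier analysis on a fixed path. Since the formula holds for all $b$ at once, it applies to random translates of $b$, and this lets us construct the likelihood without proving exponential integrability of $I_T$.

Section 2 fixes the notation. Section 3 treats the composition operator and Section 4 the information. The likelihood is studied in Section 5, and compactly supported drifts in Section 6. Three technical proofs are deferred to the Appendix.

**2. Preliminaries on fBm and Sobolev spaces.** We use the exponents

$$s=1-\frac1{2H},\qquad \alpha=Hs=H-\frac12,\qquad \nu=\frac12-s=\frac{1-H}{2H},$$

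and the interval $\Sigma=(-H\nu,\min(H,1/2))$, which contains $\alpha$.

Write $\hat f(\xi)=\int e^{-i\xi x}f(x)\,dx$ and $\langle\xi\rangle=(1+\xi^2)^{1/2}$, and let $m(D)$ be the Fourier multiplier with symbol $m$ and kernel $\check m$. The space $\mathbb H^r$ has inner product $\langle f,g\rangle_r=\int\Lambda^rf\,\Lambda^rg$ and norm $\|\cdot\|_r$. For $|r|<1/2$, the homogeneous space $\dot{\mathbb H}^r$ has squared norm $(2\pi)^{-1}\int|\xi|^{2r}|\hat f|^2$. We need three classical facts (see [21]).

- (S1) For $|r|<1/2$, multiplication by the indicator of an interval $J$ is bounded on $\mathbb H^r$, uniformly in $J$. By density, $\|1_Jf\|_r\to0$ as $|J|\to0$, uniformly for $f$ in a compact set.
- (S2) Bounded $\gamma$-Hölder functions are multipliers of $\mathbb H^r$ for $|r|<\gamma<1$.
- (S3) The kernel of $\Lambda^r$ is smooth and rapidly decreasing away from the origin. Hence $f$ is in $\mathbb H^r$ near a point if and only if $\Lambda^rf$ is in $L^2$ near that point.

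For dyadic $\lambda\ge1$, a *$\lambda$-block* is an $L^2$ function with spectrum in $\{\lambda/2<|\xi|\le\lambda\}$, or in $[-1,1]$ if $\lambda=1$. We fix an even real Schwartz function $\phi$ with $\hat\phi=1$ on $[-1,1]$ and $\hat\phi=0$ off $[-2,2]$, and set $\phi_\mu(x)=\mu\phi(\mu x)$.

The fBm has the representation $B_t=\int_0^tK(t,u)\,dW_u$, where the Brownian motion $W$ generates the same filtration [8, 20]. The explicit kernel satisfies $K(t,u)\ge c(t-u)^{H-1/2}$ for $t/2\le u<t$. The operator $(K_Hq)(t)=\int_0^tK(t,u)q_u\,du$ is an isometry from $L^2[0,T]$ onto the Cameron–Martin space.

Let $L_J$ be the local time of $B$ over a closed interval $J$, and $L_t=L_{[0,t]}$. It vanishes off $B(J)$. There is a nonrandom $\gamma\in(0,1/2)$ such that, almost surely, for all $T$ and $\varepsilon>0$:

- (P1) $B$ is $(H-\varepsilon)$-Hölder on $[0,T+1]$.
- (P2) $(t,x)\mapsto L_t(x)$ is $\gamma$-Hölder on $[0,T+1]\times\mathbb R$. In particular, $\sup L_J\le C|J|^\gamma$.
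- (P3) $\|L_J\|_{\nu-\varepsilon}\le C|J|^{1/2}$ for all $J\subset[0,T]$.

For (P2), see [2, 23]. Property (P3) follows from [6], Theorem 1.4, which gives $|\int_Je^{i\xi B_t}dt|\le C|J|^{1/2}\langle\xi\rangle^{-\rho}$ almost surely, for all $J$ and $\xi$, whenever $\rho<1/(2H)$.

In pathwise statements, $C$ may depend on the path, on $T$ and on the exponents. It never depends on $J$, on the frequencies, or on the functions being estimated.

Our class of drifts is

$$\mathcal D=L^1_{\rm loc}\cup\bigcup_{r>-\nu}\mathbb H^r_{\rm loc}.$$

If $H<1/2$, the spaces $\mathbb H^r_{\rm loc}$ with $r>-\nu$ already contain all Radon measures. For $b\in\mathcal D$, properties (P2) and (P3) show that

$$F_t=\int_0^tb(B_u)\,du:=\langle b,L_t\rangle$$

is well defined and continuous, and is the limit of the same integrals for mollifications of $b$. We let $A_Jb$ be the distributional derivative of $t\mapsto\langle b,L_{J\cap(-\infty,t]}\rangle$. It depends only on $b$ near $B(J)$, and for functions it equals $1_J\,b(B)$. The following preliminary bound is proved in Section A.1.

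LEMMA 1. *On a path satisfying* (P1)–(P3), *for $\sigma\in\Sigma$, $\varepsilon>0$ and $J\subset[0,T]$,*
$$\|A_Jb\|_\sigma\le C\|b\|_{\sigma/H+\varepsilon}.$$

By density and (S1), $A_Jb=1_JA_{[0,T]}b$ for all $b\in\mathcal D$.

**3. Composition with a fractional Brownian path.** Let $S$ be a symmetric stable variable with $\mathbf Ee^{ihS}=e^{-|h|^{2H}/2}$. For $-1/2<\sigma<H$ its absolute moments are finite, and for $\sigma\in\Sigma$ they equal (see [24])

$$c(\sigma):=\mathbf E|S|^{2\sigma}=\frac{2^{-\sigma/H}\,\Gamma(1-\sigma/H)}{\Gamma(1-2\sigma)\cos\pi\sigma}.$$

THEOREM 1. *Almost surely, the following holds for all $T>0$ and $\sigma\in\Sigma$, with $r=\sigma/H$.*

(i) *For every $J\subset[0,T]$, the operator $A_J:\mathbb H^r\to\mathbb H^\sigma$ is bounded, and for all $b,g\in\mathbb H^r$,*

$$\Big|\langle A_Jb,A_Jg\rangle_\sigma-c(\sigma)\int L_J\,\Lambda^rb\,\Lambda^rg\,dx\Big|\le C\|b\|_{r-\delta}\|g\|_{r-\delta}.\tag{3}$$

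*The exponent $\delta>0$ is nonrandom and can be chosen uniformly on compact subsets of $\Sigma$.*

(ii) *Suppose that $b\in\mathbb H^{r_0}_{\rm loc}$ for some $r_0>-\nu$, or that $b\in L^1_{\rm loc}$ and $\sigma\ge0$. If $A_{[0,T]}b\in\mathbb H^\sigma$, then $b$ is locally in $\mathbb H^r$ on the open set $\{L_T>0\}$.*

The stable law appears because $e^{i\xi B_t}$ has correlation function $e^{-\xi^2|h|^{2H}/2}$. Composition thus turns the space frequency $\xi$ into the time frequency $|\xi|^{1/H}S$. To make this hold on a single path, uniformly in $b$, we use the next two statements, proved in Sections A.2 and A.3. Put

$$\beta=\min(H,1-H),\qquad a=\beta(1-H)/8,\qquad P_h=\exp(\tfrac12|h|^{2H}\partial_x^2).$$

LEMMA 2. *Let $G$ be a Borel function with $|G(x,z)|\le\varphi(x)$ and $\int G(x,z)e^{-z^2/2}dz=0$ for every $x$. For $p\ge2$, $0<h\le1$ and $J\subset[0,T]$,*

$$\Big\|\int_JG\Big(B_t,\frac{B_{t+h}-B_t}{h^H}\Big)dt\Big\|_{L^p(\Omega)}\le C(p,T,H)\,h^a\|\varphi\|_{L^1}.$$

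It is essential that $a$ does not depend on $p$.

PROPOSITION 1. *Let $h_\mu=\mu^{-(1-a/16)/H}$ and $\delta_1=\min(a/16,\gamma/2)$. Almost surely, for all $T$, all dyadic $\mu\ge1$, all $|h|\le h_\mu$, all $J\subset[0,T]$, and all $b,g\in L^2$ with spectra in $[-\mu,\mu]$,*

$$\Big|\langle A_Jb,(A_Jg)(\cdot+h)\rangle_0-\int L_J\,b\,P_hg\,dx\Big|\le C\mu^{-\delta_1}\|b\|_0\|g\|_0.\tag{4}$$

We will also use a consequence of (P2) and Schur's test. Viewing $L_J$ as a multiplication operator,

$$\|[L_J,m(D)]\|_{L^2\to L^2}\le C\int|x|^\gamma|\check m(x)|\,dx.\tag{5}$$

PROOF OF THEOREM 1. Fix a path satisfying (P1)–(P3) and Proposition 1, and omit $J$ from the notation in Steps 1–4.

*Step 1: reduction to blocks.* Let $b$ be a $\lambda$-block and $g$ a $\mu$-block, with $\lambda\le\mu$ and $\|b\|_0=\|g\|_0=1$. We will bound the left side of (3) by

$$C(\lambda\mu)^r\mu^{-\delta'}\tag{6}$$

for some $\delta'>0$. Since $\mu^{-\delta'}\le(\lambda\mu)^{-\delta'/2}$, summation gives (3) with $\delta=\delta'/4$ for finite sums of blocks. Boundedness of $A$ follows, and (i) is then obtained by density.

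By Lemma 1 we may assume that $\mu$ is large. Fix $\eta\in(0,1)$ with $\sigma\pm\eta\in\Sigma$. Two small numbers $\varepsilon_1,\varepsilon>0$ will be chosen in Step 4.

*Step 2: distant frequencies.* Suppose $\lambda\le\mu^{1-\varepsilon_1}$. By Lemma 1,

$$|\langle Ab,Ag\rangle_\sigma|\le\|Ab\|_{\sigma+\eta}\|Ag\|_{\sigma-\eta}\le C(\lambda\mu)^r\mu^{2\varepsilon-\varepsilon_1\eta/H}.$$

The product $\Lambda^rb\,\Lambda^rg$ has its spectrum in $\{|\xi|\ge\mu/4\}$. We may therefore replace $L$ by $L-L*\phi_{\mu/8}$ in the second term of (3). By (P2), that term is $O((\lambda\mu)^r\mu^{-\gamma})$.

*Step 3: close frequencies.* Suppose $\mu^{1-\varepsilon_1}<\lambda\le\mu$. Put $N=\mu^{1/H}$, $M=\mu^{\delta_1/4}$ and

$$m(\omega)=|\omega|^{2\sigma}\big[\hat\phi(\omega/(MN))-\hat\phi(M\omega/N)\big].$$

This symbol vanishes for $|\omega|\le N/M$ and equals $|\omega|^{2\sigma}$ for $2N/M\le|\omega|\le MN$. Hence, for both $w=|\omega|$ and $w=\langle\omega\rangle$,

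$$|w^{2\sigma}-m(\omega)|\le Cw^{2\sigma}M^{-\eta}\big[(w/N)^\eta+(N/w)^\eta\big].\tag{7}$$

With $w=\langle\omega\rangle$, Lemma 1 gives

$$\begin{aligned}|\langle Ab,Ag\rangle_\sigma-\langle Ab,m(D)Ag\rangle_0|&\le CM^{-\eta}\|Ab\|_\sigma\big(N^{-\eta}\|Ag\|_{\sigma+\eta}+N^\eta\|Ag\|_{\sigma-\eta}\big)\\&\le C(\lambda\mu)^r\mu^{2\varepsilon}M^{-\eta}.\end{aligned}\tag{8}$$

Next, $m(\omega)=\int_{N/M}^{MN}v^{2\sigma}\psi(\omega/v)\,dv/v$, where $\psi(\omega)=-|\omega|^{2\sigma}\omega\hat\phi'(\omega)$ belongs to $C_c^\infty$. It follows that

$$\int|h|^j|\check m(h)|\,dh\le CM^2N^{2\sigma-j},\qquad j=0,1.$$

Integrate the two terms in (4) against $\check m(h)\,dh$. For $|h|\le h_\mu$, use Proposition 1. For $|h|>h_\mu$, both terms are bounded and we use the case $j=1$, noting that $Nh_\mu\ge\mu^{\delta_1}$. We obtain

$$\langle Ab,m(D)Ag\rangle_0=\int L\,b\,q(D)g\,dx+O(M^2\mu^{2r-\delta_1}),\tag{9}$$

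where

$$q(\xi)=\int\check m(h)e^{-\xi^2|h|^{2H}/2}dh=\mathbf E\,m(|\xi|^{1/H}S).$$

Apply (7) with $w=|\xi|^{1/H}|S|$. Since $\mathbf E|S|^{2\sigma\pm\eta}<\infty$, on the spectrum of $g$ we have

$$|q(\xi)-c(\sigma)\langle\xi\rangle^{2r}|\le C\mu^{2r}(M^{-\eta}+\mu^{-2}).\tag{10}$$

It remains to move one factor $\Lambda^r$ from $g$ to $b$. The symbol $\ell(\xi)=\langle\xi\rangle^r[\hat\phi(\xi/\mu)-\hat\phi(4\xi/\lambda)]$ equals $\langle\xi\rangle^r$ on both spectra. A dyadic decomposition gives $\int|x|^\gamma|\check\ell|\le C\mu^{r+\varepsilon_1|r|}\lambda^{-\gamma}$. So, by (5),

$$\Big|\int L\,b\,\Lambda^{2r}g-\int L\,\Lambda^rb\,\Lambda^rg\Big|=|\langle[L,\ell(D)]b,\Lambda^rg\rangle_0|\le C\mu^{2r+\varepsilon_1|r|-(1-\varepsilon_1)\gamma}.\tag{11}$$

*Step 4: choice of exponents.* In Step 3, $\mu^{2r}\le(\lambda\mu)^r\mu^{\varepsilon_1|r|}$. Choose $\varepsilon_1$ so small that the errors in (9)–(11) are of the form (6). Then choose $\varepsilon$ so small that the same is true of (8) and of Step 2. All these choices are locally uniform in $\sigma$. This proves (i).

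*Step 5: the converse.* Let $U=\{L_T>0\}$. If $b\in L^1_{\rm loc}$ and $\sigma\ge0$, then $\int b^2L_T=\|A_{[0,T]}b\|_0^2<\infty$, so $b\in L^2_{\rm loc}(U)$. In both cases, therefore, $b\in\mathbb H^{r_0}_{\rm loc}(U)$ for some $r_0>-\nu$, and we may assume $r_0<r$.

Let $\delta$ be valid on $[Hr_0,\sigma]$. Fix $0<\delta_2<\min(\delta,\gamma)$ with $\sigma+H\delta_2\in\Sigma$. It suffices to prove that, for $r_0\le r_1<r$,

$$b\in\mathbb H^{r_1}_{\rm loc}(U)\quad\Longrightarrow\quad b\in\mathbb H^{r_2}_{\rm loc}(U),\qquad r_2=\min(r_1+\delta_2,r).$$

Let $x\in U$. Any sufficiently fine partition of $[0,T]$ contains an interval $J$ with $L_J(x)>0$ and $B(J)\subset U$. Take $\chi\in C_c^\infty(U)$ equal to $1$ near $B(J)$, and put $\tilde b=\chi b\in\mathbb H^{r_1}$. By (S1), $A_J\tilde b=1_JA_{[0,T]}b\in\mathbb H^\sigma$.

Apply (3), with exponent $Hr_2$, to mollifications of $\tilde b$ and to a Schwartz function $g$. We can pass to the limit, because $A_Jg\in\mathbb H^{\sigma+H\delta_2}$, $L_J\Lambda^{r_2}g\in\mathbb H^{\delta_2}$ and $r_2-\delta\le r_1$. This yields

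$$|\langle\Lambda^{r_2}\tilde b,L_J\Lambda^{r_2}g\rangle|\le C\big(\|A_J\tilde b\|_{Hr_2}+\|\tilde b\|_{r_1}\big)\|g\|_{r_2}.$$

Thus $L_J\Lambda^{r_2}\tilde b$, which lies in $\mathbb H^{-\delta_2}$ by (S2), belongs to $L^2$. Since $1/L_J$ is $\gamma$-Hölder near $x$, (S2) shows that $\Lambda^{r_2}\tilde b$ is in $L^2$ near $x$. By (S3), $b$ is in $\mathbb H^{r_2}$ near $x$. □

**4. The occupation formula for the observed information.** For $b\in\mathcal D$, set $I_T(b)=\int_0^TQ_t^2dt$ if $F=K_HQ$ on $[0,T]$ with $Q\in L^2[0,T]$. Otherwise set $I_T(b)=\infty$. Let ${\rm sing}(b)$ be the closed set of points near which $b$ is not in $\mathbb H^s$, and let

$$v_H=\Gamma(2H+1)\sin\pi H,\qquad\kappa_H=\frac{c(\alpha)}{v_H}=\frac{2^{1/(2H)-1}\,\Gamma(1/(2H))}{\Gamma(2H+1)\,\Gamma(2-2H)\,\sin^2\pi H}.$$

THEOREM 2. *There is $\delta=\delta(H)>0$ such that, almost surely, the following holds for every $T>0$.*

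(i) *For all $b\in\mathbb H^s$,*

$$\Big|I_T(b)-\kappa_H\int|\Lambda^sb(x)|^2L_T(x)\,dx\Big|\le C\|b\|^2_{s-\delta}.\tag{12}$$

(ii) *For all $b\in\mathcal D$, we have $I_T(b)<\infty$ if $B([0,T])$ does not meet ${\rm sing}(b)$, and $I_T(b)=\infty$ if $L_T(x)>0$ for some $x\in{\rm sing}(b)$.*

For $H=1/2$ we have $s=0$ and $\kappa_H=1$, and the main term is (2). For other $H$, the Cameron–Martin norm differs from a Sobolev norm by a contribution of the endpoints $0$ and $T$, which we first isolate. Let $\Pi$ be the orthogonal projection of $\dot{\mathbb H}^\alpha$ onto the subspace of elements vanishing on $(0,T)$. Part (a) below is a form of the classical description of the Cameron–Martin space [8].

LEMMA 3. *Let $F$ be continuous on $\mathbb R$, zero on $(-\infty,0]$ and constant on $[T,\infty)$, and let $f=F'$.*

(a) *$F\in K_H(L^2[0,T])$ if and only if $f\in\mathbb H^\alpha$. In that case,*

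$$v_H\|K_H^{-1}F\|_{L^2}^2=\|f\|^2_{\dot{\mathbb H}^\alpha}-\|\Pi f\|^2_{\dot{\mathbb H}^\alpha},\qquad\big|\|f\|^2_{\dot{\mathbb H}^\alpha}-\|f\|_\alpha^2\big|\le C_T\|f\|^2_{\alpha-1}.$$

(b) *If moreover $f$ is supported in $[\tau,T-\tau]$ with $0<\tau\le1$, then $\|\Pi f\|_{\dot{\mathbb H}^\alpha}\le C_T\tau^{-1}\|f\|_{\alpha-1}$.*

PROOF. Because $f$ is supported in $[0,T]$, we have $\sup_{|\omega|\le1}|\hat f|\le C_T\|f\|_{\alpha-1}$. Since $2\alpha>-1$, this gives the comparison of norms in (a).

For $\psi\in C_c^\infty(0,T)$, the spectral representation of fBm gives ${\rm Var}\int\psi\,dB=v_H\|\psi\|^2_{\dot{\mathbb H}^{-\alpha}}$. These integrals are dense in the Gaussian space of $B$ on $[0,T]$. The squared Cameron–Martin norm of $F$, finite or not, is therefore

$$v_H^{-1}\sup_\psi\ \langle f,\psi\rangle^2/\|\psi\|^2_{\dot{\mathbb H}^{-\alpha}}.$$

If it is finite, $f$ agrees on $(0,T)$ with some $\tilde f\in\dot{\mathbb H}^\alpha$, and $1_{[0,T]}\tilde f\in\mathbb H^\alpha$ by (S1). The difference $f-1_{[0,T]}\tilde f$ is supported in $\{0,T\}$ and has a continuous primitive, so it vanishes.

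Conversely, let $f\in\mathbb H^\alpha$. The supremum is the squared norm of the projection of $f$ onto the closed span of the functions $|D|^{-2\alpha}\psi$ in $\dot{\mathbb H}^\alpha$. The orthogonal complement of that span is the range of $\Pi$. This proves (a).

For (b), the case $\alpha=0$ is trivial. Otherwise, $|\omega|^{2\alpha}$ is the Fourier transform of a distribution $k$ which equals a multiple of $|t|^{-2H}$ off the origin. Let $k_0=\chi k$, where $\chi\ge0$ is an even cutoff supported in $(-1/2,1/2)$ and equal to $1$ near $0$. If $\alpha>0$, subtract a multiple of $\chi$ from $k_0$ to arrange $\hat k_0(0)=0$.

The function $n(\omega)=|\omega|^{2\alpha}-\hat k_0(\omega)$ is $O(|\omega|^{2\alpha})$ near zero. It decays rapidly at infinity, since all derivatives of $k-k_0$ of positive order are integrable. Hence $|n(\omega)|\le C|\omega|^{2\alpha}/(1+|\omega|)$. Write

$$|\omega|^{2\alpha}=\tau^{-2\alpha}\hat k_0(\tau\omega)+\tau^{-2\alpha}n(\tau\omega).$$

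The first multiplier sends $f$ to an element of $\dot{\mathbb H}^{-\alpha}$ with compact support in $(0,T)$. That element annihilates every $w$ in the range of $\Pi$. For such $w$ of norm one, we conclude that

$$|\langle f,w\rangle_{\dot{\mathbb H}^\alpha}|^2\le C\int\frac{|\omega|^{2\alpha}|\hat f(\omega)|^2}{(1+\tau|\omega|)^2}\,d\omega\le C_T\tau^{-2}\|f\|_{\alpha-1}^2.\qquad\square$$

PROOF OF THEOREM 2. By Lemma 3, $I_T(b)<\infty$ if and only if $A_{[0,T]}b\in\mathbb H^\alpha$. So (ii) follows from Theorem 1 with $\sigma=\alpha$. Note that the hypothesis of Theorem 1(ii) then holds for every $b\in\mathcal D$: either $H\ge1/2$ and $\alpha\ge0$, or $H<1/2$ and $\nu>1/2$.

For (i), observe that $\alpha-H/4\in\Sigma$. Theorem 1 therefore gives

$$\|A_Jb\|_{\alpha-1}\le\|A_Jb\|_{\alpha-H/4}\le C\|b\|_{s-1/4}.\tag{13}$$

In view of (3) and Lemma 3(a), it remains to bound $\Pi A_{[0,T]}b$ by a norm of order less than $s$.

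Let $b$ be a $\lambda$-block with $\|b\|_0=1$, and put $\tau=\lambda^{-1/8}$. Split $[0,T]$ into two end intervals of length at most $\tau$ and the middle interval $[\tau,T-\tau]$, which is absent if $T\le2\tau$. On an end interval $J$, (3) and (P2) give

$$\|A_Jb\|_\alpha^2\le C(\tau^\gamma+\lambda^{-2\delta})\lambda^{2s}.$$

By Lemma 3(b) and (13), the middle interval contributes at most $C\tau^{-1}\lambda^{s-1/4}=C\lambda^{s-1/8}$ to the norm of the projection. Thus $\|\Pi A_{[0,T]}b\|_{\dot{\mathbb H}^\alpha}\le C\lambda^{s-\delta''}$ for some $\delta''>0$. Summing over blocks and decreasing $\delta$ proves (12). □

**5. Existence of the likelihood.** Fix $T$ and work on the space of continuous paths on $[0,T]$ starting from $0$, with coordinate process $X$. Let $\mathbf P_0$ be the law of fBm. Under $\mathbf P_0$, write $X_t=\int_0^tK(t,u)\,dZ_u$ with $Z$ a Brownian motion. The objects $L$, $F$, $Q$ and $I_T$ are now computed from $X$. Since $K_H$ is a Volterra operator, $Q$ has a progressively measurable version when $I_T<\infty$ almost surely.

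A probability $\mathbf P$ is a *solution* of (1) if two conditions hold under $\mathbf P$.

1. The drift $F_t=\int_0^tb(X_u)\,du$ exists as a continuous process, either as a Lebesgue integral or as the limit in probability of the integrals of mollifications of $b$.
2. $X_t-\theta F_t=\int_0^tK(t,u)\,dW_u$ for a Brownian motion $W$ of the augmented filtration.

The law of any weak solution in the usual sense has these properties, because its noise is adapted to $X$. We use the growth condition

(G) outside a bounded interval, $b$ is a function satisfying $|b(x)|\le C|x|$.

THEOREM 3. *Let $H\in(0,1)$, $b\in\mathcal D$ and $\theta\ne0$.*

(i) *If $b\in\mathbb H^s_{\rm loc}$ and* (G) *holds, then* (1) *has exactly one solution $\mathbf P_\theta$ which is absolutely continuous with respect to $\mathbf P_0$. It is equivalent to $\mathbf P_0$, and*

$$\frac{d\mathbf P_\theta}{d\mathbf P_0}=\exp\Big(\theta\int_0^TQ_t\,dZ_t-\frac{\theta^2}2I_T(b)\Big).\tag{14}$$

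*On $\{I_T(b)>0\}$, the MLE is $\int_0^TQ_t\,dZ_t/I_T(b)$.*

(ii) *If $b\notin\mathbb H^s_{\rm loc}$, no solution is equivalent to $\mathbf P_0$. If $0\in{\rm sing}(b)$, every solution is singular with respect to $\mathbf P_0$.*

By equivalence, the occupation formula (12) also holds $\mathbf P_\theta$-almost surely, with the local time of the observed path. Before the proof, we locate some familiar drifts.

REMARK 1.

(a) Let $H<1/2$ and $b=\delta_0$. This is skew fBm, for which solutions exist by [4]. The Dirac mass is in $\mathbb H^s$ exactly when $s<-1/2$. So there is a likelihood for $H<1/3$, while every solution is singular for $1/3\le H<1/2$.

(b) The drift $|x|^{-q}$, $0<q<1$, has a likelihood if $q<\nu$. If $q\ge\nu$, every solution is singular.

(c) Let $1/3<H\le1/2$ and $p=2H/(1-H)$. Sobolev's embedding gives $L^p_{\rm loc}\subset\mathbb H^s_{\rm loc}$. Under (G), the likelihood therefore exists at the endpoint excluded in [3]. By (b), no smaller $p$ suffices.

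(d) Since $s<1/2$, drifts of locally bounded variation satisfying (G) have a likelihood for every $H$. In contrast, for $H>1/2$ the bounded $s$-Hölder function $\sum_{k\ge0}2^{-ks}\cos(2^kx)$ is nowhere locally in $\mathbb H^s$, and all its solutions are singular. The Hölder condition of [20] thus cannot be extended to its endpoint for Girsanov's theorem.

Necessity requires an argument, because a process can have the law of fBm without its drift being a Cameron–Martin shift of the given noise. The next proposition excludes this for (1). Its proof uses the roughness of fractional martingales, in the spirit of [13].

PROPOSITION 2. *Let $b\in\mathcal D$, and let $\mathbf P$ be a solution with $\theta\ne0$. Let $\mathbf P'$ be a probability with $\mathbf P'\ll\mathbf P$ and $\mathbf P'\ll\mathbf P_0$. Then, $\mathbf P'$-almost surely, $I_T(b)<\infty$ and $W=Z-\theta\int_0^\cdot Q_t\,dt$.*

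PROOF. Under $\mathbf P'$, the drift of the solution coincides with $\langle b,L_t\rangle$. Girsanov's theorem for absolutely continuous changes of measure gives

$$W=W'+\int_0^\cdot u_t\,dt,\qquad Z=Z'+\int_0^\cdot v_t\,dt,$$

where $W',Z'$ are $\mathbf P'$-Brownian motions in the same filtration. Here $u,v\in L^2[0,T]$ almost surely, by the Kunita–Watanabe inequality and because the density processes are $\mathbf P'$-almost surely bounded away from zero. With $M=Z'-W'$,

$$Y_t:=\int_0^tK(t,r)\,dM_r=\theta F_t+K_H(u-v)(t).$$

By Lemmas 1 and 3, each term on the right has a derivative in $L^1$, or in $\mathbb H^\sigma$ for some $\sigma\in\Sigma$. Since $1+\sigma>H$ on $\Sigma$,

$$\varepsilon^{-H}\int_0^{T-\varepsilon}|Y_{t+\varepsilon}-Y_t|\,dt\to0\qquad\text{almost surely}.$$

The process $Y$ is a difference of two fBms. So $\varepsilon^{-H}(Y_{t+\varepsilon}-Y_t)$ is bounded in $L^4(dt\otimes\mathbf P')$, and hence tends to zero in $L^2(dt\otimes\mathbf P')$. On the other hand, Itô's isometry and the lower bound on $K$ give

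$$\begin{aligned}\int_0^{T-\varepsilon}\mathbf E'|Y_{t+\varepsilon}-Y_t|^2dt&\ge\mathbf E'\int_\varepsilon^{T-\varepsilon}\int_r^{r+\varepsilon}K(t,r)^2dt\,d\langle M\rangle_r\\&\ge c\,\varepsilon^{2H}\,\mathbf E'\big[\langle M\rangle_{T-\varepsilon}-\langle M\rangle_\varepsilon\big].\end{aligned}$$

Therefore $M=0$ and $\theta F=K_H(v-u)$, which proves both claims. □

PROOF OF THEOREM 3. Steps 1–3 show that, under the hypotheses of (i), the right side of (14) has expectation one. We write $\mathcal E$ for the stochastic exponential at time $T$.

*Step 1: switching the drift on in pieces.* By Theorem 1, $f=A_{[0,T]}b\in\mathbb H^\alpha$ almost surely. By (S1), $t\mapsto1_{[0,t]}f$ is a continuous adapted process in $\mathbb H^\alpha$. Define stopping times by $\tau_0=0$ and

$$\tau_{k+1}=\inf\{t\ge\tau_k:\|1_{[\tau_k,t]}f\|_\alpha\ge1\}\wedge T.$$

Let $Q^k=K_H^{-1}(F_{\cdot\wedge\tau_k})$. This process is adapted and equals $Q$ on $[0,\tau_k]$. By Lemma 3, $\|Q^{k+1}-Q^k\|^2_{L^2}\le C_0$ for a nonrandom $C_0$.

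Hence $\mathbf P^k=\mathcal E(\theta\int Q^kdZ)\,\mathbf P_0$ is a probability. Under it, $W^k=Z-\theta\int Q^kdt$ is a Brownian motion and $B^k=X-\theta F_{\cdot\wedge\tau_k}$ is an fBm on all of $[0,T]$. Moreover,

$$\frac{d\mathbf P^{k+1}}{d\mathbf P^k}=\mathcal E\Big(\theta\int(Q^{k+1}-Q^k)\,dW^k\Big),\qquad\mathbf E^k\Big[\Big(\frac{d\mathbf P^{k+1}}{d\mathbf P^k}\Big)^2\Big]\le e^{\theta^2C_0}.\tag{15}$$

*Step 2: a piece is rarely short.* On $[\tau_k,T]$ we have $X=B^k+y$, with the random constant $y=\theta F_{\tau_k}$. Let $R_0>0$ be such that the bound in (G) holds on a neighborhood of $\{|x|\ge R_0\}$. For $t\le\tau_k$ with $|X_t|>R_0$, use the equation from the last time before $t$ at which $|X|=R_0$. This gives

$$|X_t|\le R_0+2\|B^k\|_\infty+C|\theta|\int_0^t|X_u|\,du,$$

which is therefore true for all $t\le\tau_k$. By Gronwall's lemma, $|y|\le C_1(1+\|B^k\|_\infty)$, with $C_1$ nonrandom and independent of $k$.

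For an fBm path $B$, with composition operators $A_J^B$, put

$$\omega_B(\varepsilon)=\sup\big\{\|A^B_J[b(\cdot+y)]\|_\alpha:\ J\subset[0,T],\ |J|\le\varepsilon,\ |y|\le C_1(1+\|B\|_\infty)\big\}.$$

Translation is continuous on $\mathbb H^s_{\rm loc}$. By Theorem 1, the elements $A^B_{[0,T]}[b(\cdot+y)]$ in question form a compact subset of $\mathbb H^\alpha$. So (S1) gives $\omega_B(\varepsilon)\to0$ almost surely, and the probability $p(\varepsilon)$ of $\{\omega_B(\varepsilon)\ge1\}$ tends to zero.

On the event $E_k=\{\tau_{k+1}<T,\ \tau_{k+1}-\tau_k\le\varepsilon\}$ we have $\omega_{B^k}(\varepsilon)\ge1$. Hence $\mathbf P^k(E_k)\le p(\varepsilon)$. For $m>k$, the measures $\mathbf P^m$ and $\mathbf P^{k+1}$ agree up to time $\tau_{k+1}$. By (15) and the Cauchy–Schwarz inequality,

$$\mathbf P^m(E_k)\le e^{\theta^2C_0/2}p(\varepsilon)^{1/2}.$$

*Step 3: existence.* Take $\varepsilon=2T/m$. If $\tau_m<T$, at least half of the events $E_0,\dots,E_{m-1}$ occur. Therefore

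$$\mathbf E_0\,\mathcal E\Big(\theta\int Q\,dZ\Big)\ge\mathbf P^m(\tau_m=T)\ge1-2e^{\theta^2C_0/2}p(2T/m)^{1/2}\longrightarrow1.$$

So (14) defines a probability equivalent to $\mathbf P_0$, and Girsanov's theorem shows that it solves (1).

*Step 4: uniqueness.* Let $\mathbf P\ll\mathbf P_0$ be a solution. Proposition 2, with $\mathbf P'=\mathbf P$, gives $dZ=\theta Q\,dt+dW$. Here $Q$ is a nonanticipating functional of $Z$, and $\int_0^TQ^2dt<\infty$ almost surely under both $\mathbf P$ and $\mathbf P_0$. By [17], Theorem 7.7, these conditions imply that the law of $Z$ has the density (14) with respect to Wiener measure. Since $Z$ determines $X$, we get $\mathbf P=\mathbf P_\theta$.

*Step 5: proof of* (ii). Let $x\in{\rm sing}(b)$, and let $\mathbf P$ be a solution which is not singular. Apply Proposition 2 to the normalized absolutely continuous part $\mathbf P'$ of $\mathbf P$. By Theorem 2(ii), $L_T(x)=0$ holds $\mathbf P'$-almost surely. However,

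$$\mathbf E_0L_T(x)=\int_0^T(2\pi)^{-1/2}t^{-H}e^{-x^2/(2t^{2H})}\,dt>0,$$

so $\mathbf P$ is not equivalent to $\mathbf P_0$.

By scaling, $\mathbf P_0(L_t(0)>0)$ does not depend on $t$. The event $\bigcap_{t>0}\{L_t(0)>0\}$ thus has positive probability, and it has probability one by Blumenthal's law for $Z$. If $x=0$, this contradicts $\mathbf P'\ll\mathbf P_0$. □

**6. The compactly supported case.** The long-time behavior of $I_T$ along an fBm path is the central object of [22], Section 4, whose explicit examples have drifts of linear growth. The occupation formula gives its exact order at the opposite extreme.

PROPOSITION 3. *Let $b\in\mathbb H^s$ have compact support, and put $\bar b=\langle b,1\rangle$. Under $\theta=0$, as $T\to\infty$, the following limits hold in law:*

$$\begin{aligned}T^{4H-2}I_T(b)&\to\bar b^{\,2}I_1(\delta_0)&&\text{if }H<1/3,\\(T^{2/3}\log T)^{-1}I_T(b)&\to\frac{\kappa_H}{3\pi}\,\bar b^{\,2}L_1(0)&&\text{if }H=1/3,\\T^{H-1}I_T(b)&\to\kappa_H\|b\|^2_{\dot{\mathbb H}^s}L_1(0)&&\text{if }H>1/3.\end{aligned}$$

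PROOF. Put $R=T^H$ and $b_R(x)=Rb(Rx)$. By self-similarity, $I_T(b)$ has the law of $T^{2-4H}I_1(b_R)$. Note that $\hat b_R(\xi)=\hat b(\xi/R)$ and that $\hat b$ is smooth.

If $H<1/3$, then $s<-1/2$ and $b_R\to\bar b\,\delta_0$ in $\mathbb H^s$. The first limit follows because $I_1$ is a continuous quadratic form on $\mathbb H^s$.

Otherwise, let $n_R=\log R$ if $H=1/3$, and $n_R=R^{1+2s}$ if $H>1/3$. Then $\|b_R\|_s^2/n_R$ tends to $\bar b^{\,2}/\pi$ and to $\|b\|^2_{\dot{\mathbb H}^s}$, respectively, while $\|b_R\|^2_{s-\delta}=o(n_R)$. The $b_R$ are bounded in $\mathbb H^{-1}$ and their supports shrink to $\{0\}$. By (S3), $\Lambda^sb_R$ stays bounded in $L^2$ outside any neighborhood of $0$. So (12) and the continuity of $L_1$ give

$$I_1(b_R)=\kappa_HL_1(0)\|b_R\|_s^2+o(n_R)\qquad\text{almost surely}.$$

The other two limits follow. □

## APPENDIX

**A.1. Proof of Lemma 1.** It suffices to prove $\|f\|_\sigma\le C\lambda^{\sigma/H+\varepsilon}$ for every $\varepsilon>0$, where $f=A_Jb$ and $b$ is a $\lambda$-block with $\|b\|_0=1$. We have $\|f\|_0^2=\int b^2L_J\le C$, which settles $\sigma=0$.

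*The case $\sigma>0$.* For $0<h\le1$, (P1) gives $|B_{t+h}-B_t|\le w:=Ch^{H-\varepsilon}$. Hence

$$|b(B_{t+h})-b(B_t)|^2\le w\int_{-w}^w|b'(B_t+y)|^2dy.$$

Integrate in $t$ using the boundedness of the local time. The endpoints of $J$ contribute at most $2h\|b\|_\infty^2\le Ch\lambda$. Thus

$$\|f(\cdot+h)-f\|_0^2\le C\min(1,\ h\lambda+h^{2H-2\varepsilon}\lambda^2).$$

Integrating against $h^{-1-2\sigma}dh$ on $(0,1)$ gives $\|f\|_\sigma^2\le C\lambda^{2\sigma/(H-\varepsilon)}$, provided $\sigma<\min(1/2,H-\varepsilon)$. As $\varepsilon$ is arbitrarily small, this suffices.

*The case $\sigma<0$.* Let $f_\tau(t)=\tau^{-1}\int_{t-\tau}^tf$. Plancherel's theorem gives

$$\|f\|_\sigma^2\le C\int_0^1\tau^{-2\sigma-1}\|f_\tau\|_0^2\,d\tau.\tag{16}$$

Since $\|f_\tau\|_0\le C$, the range $\tau\le\lambda^{-1/H}$ contributes at most $C\lambda^{2\sigma/H}$.

For larger $\tau$, take $w=C\tau^{H-\varepsilon}$ with $C\ge1$, so that $w\lambda\ge\lambda^{\varepsilon/H}$. Let $\chi\in C_c^\infty$ equal $1$ on $[-1,1]$, and put $\chi_z(x)=\chi((x-z)/w)$. For $t\in[0,T+1]$, the local time over $J\cap[t-\tau,t]$ is supported where $\chi_{B_t}=1$. With $\nu'=\nu-\varepsilon>0$, (P3) gives

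$$|f_\tau(t)|\le C\tau^{-1/2}\|b\chi_{B_t}\|_{-\nu'}.$$

Use the boundedness of $L_{T+1}$, and then Plancherel's theorem in $z$:

$$\begin{aligned}\|f_\tau\|_0^2&\le C\tau^{-1}\int\|b\chi_z\|^2_{-\nu'}dz\\&=C\tau^{-1}w\int|\hat b(\xi')|^2\int w\,|\hat\chi(w(\xi-\xi'))|^2\langle\xi\rangle^{-2\nu'}d\xi\,d\xi'.\end{aligned}$$

On the spectrum of $b$, the inner integral is at most $C_n(\lambda^{-2\nu'}+(w\lambda)^{-n})$ for every $n$, and hence at most $C\lambda^{-2\nu'}$. Therefore

$$\|f_\tau\|_0^2\le C\lambda^{(2+1/H)\varepsilon}(\tau\lambda^{1/H})^{H-1}.$$

Since $-2\sigma<1-H$, inserting this in (16) finishes the proof. □

**A.2. Proof of Lemma 2.** We use conditioning with a delay, the mechanism behind stochastic sewing and its shifted versions [16, 18]. Laws of large numbers for related functionals go back to Jeganathan; see [14].

Assume $\|\varphi\|_{L^1}=1$, and put $\zeta_t=h^{-H}(B_{t+h}-B_t)$. Realize $B$ by the Mandelbrot–Van Ness formula, and let $(\mathcal G_t)$ be the filtration of the two-sided Brownian motion. Constants in this proof are nonrandom.

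*Step 1: occupation moments.* For $0\le u<t$, given $\mathcal G_u$, the variable $B_t$ is Gaussian with standard deviation $c(t-u)^H$. So $\mathbf E[\varphi(B_t)|\mathcal G_u]\le C(t-u)^{-H}$. Iterating over ordered times gives, for every interval $I$ and every $p$,

$$\Big\|\int_I\varphi(B_t)\,dt\Big\|_{L^p}\le C_p|I|^{1-H}.\tag{17}$$

*Step 2: decoupling.* Let $u\ge0$ and $d=t-u\ge h$. Write

$$B_t=\mathbf E[B_t|\mathcal G_u]+cd^HN,\qquad\zeta_t=m+\ell N+\sqrt{1-v}\,N'.$$

Here $m=\mathbf E[\zeta_t|\mathcal G_u]$, the coefficient $\ell$ is nonrandom, $v=\mathbf Em^2+\ell^2\le1$, and $N,N'$ are independent standard normal variables, independent of $\mathcal G_u$. We have

$$\mathbf Em^2=Ch^{-2H}\int_d^\infty\big((r+h)^{H-1/2}-r^{H-1/2}\big)^2dr\le C(h/d)^{2-2H}.$$

Also $cd^H\ell={\rm Cov}(\zeta_t-m,B_t-B_u)$, and

$$|{\rm Cov}(\zeta_t,B_t-B_u)|=\tfrac12h^{-H}|(d+h)^{2H}-d^{2H}-h^{2H}|\le Cd^H(h/d)^\beta.$$

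Consequently $\|m\|_{L^p}+|\ell|+v\le C_p(h/d)^\beta$.

The total variation distance between $\mathcal N(z,1-v)$ and $\mathcal N(0,1)$ is at most $C(|z|+v)$. Since $G$ is centered in its second variable,

$$|\mathbf E[G(B_t,\zeta_t)|\mathcal G_u]|\le C\,\mathbf E[\varphi(B_t)(|m|+|\ell||N|+v)\,|\,\mathcal G_u]\le Cd^{-H}(|m|+|\ell|+v).$$

The $L^p$ norm of this conditional expectation is thus at most $C_pd^{-H}(h/d)^\beta$.

*Step 3: martingale decomposition.* Let $\rho=h^{\beta/2}\ge h$, and let $Y_k$ be the integral of $G(B_t,\zeta_t)$ over $J\cap[k\rho,(k+1)\rho]$. The term $Y_0$ is bounded by (17). For $k\ge1$, put $\bar Y_k=\mathbf E[Y_k|\mathcal G_{(k-1)\rho}]$. By Step 2 and $H+\beta\le1$,

$$\sum_k\|\bar Y_k\|_{L^p}\le C\rho^{-H}(h/\rho)^\beta\le Ch^{\beta/2}.$$

Since $Y_k$ is $\mathcal G_{(k+2)\rho}$-measurable, the $Y_k-\bar Y_k$ are martingale differences along each residue class modulo $3$. Moreover,

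$$\sum_kY_k^2\le\max_k|Y_k|\int_0^T\varphi(B_t)\,dt.$$

By (17), $\|\max_k|Y_k|\|_{L^q}\le C_q\rho^{1-H-1/q}$ for every $q$. Take $q\ge p$ large. Burkholder's inequality then gives

$$\Big\|\sum_k(Y_k-\bar Y_k)\Big\|_{L^p}\le C\big(\rho^{(1-H)/4}+h^{\beta/2}\big)\le Ch^a.\qquad\square$$

**A.3. Proof of Proposition 1.** It suffices to treat a fixed integer $T$, and we normalize $\|b\|_0=\|g\|_0=1$. By (5), $\|[L_J,P_h]\|\le C|h|^{H\gamma}\le C\mu^{-\gamma/2}$. Exchanging $b$ and $g$ if necessary, we may therefore assume $h>0$.

*Step 1: the kernel.* We have $h\le\mu^{-1-a}$ and $\|b\|_\infty\|g\|_\infty\le C\mu$. So, up to an error $O(\mu^{-a})$ from the endpoint of $J$, the difference in (4) equals

$$\int_Jb(B_t)\big[g(B_{t+h})-P_hg(B_t)\big]dt=\iint b(x)g(y)V(x,y)\,dx\,dy,$$

where, because $b=b*\phi_\mu$ and $g=g*\phi_\mu$,

$$V(x,y)=\int_J\phi_\mu(B_t-x)\big[\phi_\mu(B_{t+h}-y)-P_h\phi_\mu(B_t-y)\big]dt.$$

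*Step 2: a uniform bound.* For fixed $x,y,h,J$, Lemma 2 applies with $\varphi=C\mu|\phi_\mu(\cdot-x)|$. It gives $\|V(x,y)\|_{L^p}\le C_p\mu^{1-a}$, whence

$$\mathbf P\big(|V(x,y)|>\mu^{1-a/2}\big)\le C_p\mu^{-ap/2}\qquad\text{for every }p.$$

Restrict $x,y\in[-\mu^2,\mu^2]$, $h\in(0,h_\mu]$ and the endpoints of $J$ to a grid of mesh $\mu^{-6/H}$. This grid has polynomially many points in $\mu$. By the Borel–Cantelli lemma, almost surely $|V|\le\mu^{1-a/2}$ on the grid for all large dyadic $\mu$.

By (P1), $V$ is $(H/2)$-Hölder in all five parameters, with constant $C\mu^3$. The bound therefore extends off the grid, up to an additive $C$. If $|x|>\mu^2$ or $|y|>\mu^2$, then $|V|\le C$ for large $\mu$, because $B$ is bounded on $[0,T+1]$ and $|\phi_\mu(z)|+|P_h\phi_\mu(z)|\le C\mu/|z|$. Hence, almost surely,

$$\sup_{x,y,h,J}|V(x,y)|\le C\mu^{1-a/2}\qquad\text{for all dyadic }\mu.\tag{18}$$

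*Step 3: Schur's test.* By (P1), both $h^H$ and $|B_{t+h}-B_t|$ are at most $C\mu^{-1+a/8}$. Use $|x-y|\le|x-B_t|+|B_t-y|$, the decay of $\phi$ and the boundedness of $L_{T+1}$ to get

$$\sup_x\int|x-y|\,|V|\,dy+\sup_y\int|x-y|\,|V|\,dx\le C\mu^{-1+a/8}.\tag{19}$$

Apply (18) where $|x-y|\le\mu^{-1+a/4}$, and (19) elsewhere. This yields

$$\sup_x\int|V|\,dy+\sup_y\int|V|\,dx\le C\mu^{-a/8}.$$

Schur's test now proves (4). □

## REFERENCES

[1] Anzeletti, L., Richard, A. and Tanré, E. (2023). Regularisation by fractional noise for one-dimensional differential equations with distributional drift. *Electron. J. Probab.* **28**.

[2] Berman, S. M. (1973). Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.* **23** 69–94.

[3] Butkovsky, O., Lê, K. and Matsuda, T. (2026). Strong well-posedness and path-by-path uniqueness for fractional SDEs with integrable drifts. arXiv:2611.16344.

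[4] Butkovsky, O., Lê, K. and Mytnik, L. (2025). Stochastic equations with singular drift driven by fractional Brownian motion. *Probab. Math. Phys.* **6** 857–912.

[5] Butkovsky, O. and Mytnik, L. (2024). Weak uniqueness for singular stochastic equations. arXiv:2405.13780.

[6] Catellier, R. and Gubinelli, M. (2016). Averaging along irregular curves and regularisation of ODEs. *Stochastic Process. Appl.* **126** 2323–2366.

[7] Chen, Z., Leskelä, L. and Viitasaari, L. (2016). Pathwise Stieltjes integrals of discontinuously evaluated stochastic processes. arXiv:1612.00498.

[8] Decreusefond, L. and Üstünel, A. S. (1999). Stochastic analysis of the fractional Brownian motion. *Potential Anal.* **10** 177–214.

[9] Engelbert, H. J. and Schmidt, W. (1981). On the behaviour of certain functionals of the Wiener process and applications to stochastic differential equations. *Lecture Notes in Control and Inform. Sci.* **36** 47–55.

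[10] Galeati, L. and Gerencsér, M. (2022). Solution theory of fractional SDEs in complete subcritical regimes. arXiv:2207.03475.

[11] Han, X. and Schied, A. (2023). A criterion for absolute continuity relative to the law of fractional Brownian motion. arXiv:2306.11824.

[12] Hinz, M., Tölle, J. M. and Viitasaari, L. (2022). Sobolev regularity of occupation measures and paths, variability and compositions. *Electron. J. Probab.* **27**, no. 73.

[13] Hu, Y., Nualart, D. and Song, J. (2009). Fractional martingales and characterization of the fractional Brownian motion. *Ann. Probab.* **37** 2404–2430.

[14] Jeganathan, P. (2004). Convergence of functionals of sums of r.v.s to local times of fractional stable motions. *Ann. Probab.* **32** 1771–1795.

[15] Lagelouze, Y. (2026). Weak uniqueness for singular SDEs driven by additive fractional noise: the range $H>1/2$ and the time-inhomogeneous setting. arXiv:2612.32226.

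[16] Lê, K. (2020). A stochastic sewing lemma and applications. *Electron. J. Probab.* **25**, no. 38.

[17] Liptser, R. S. and Shiryaev, A. N. (2001). *Statistics of Random Processes I*, 2nd ed. Springer, Berlin.

[18] Matsuda, T. and Perkowski, N. (2024). An extension of the stochastic sewing lemma and applications to fractional stochastic calculus. *Forum Math. Sigma* **12**.

[19] Mishura, Y. and Nualart, D. (2004). Weak solutions for stochastic differential equations with additive fractional noise. *Statist. Probab. Lett.* **70** 253–261.

[20] Nualart, D. and Ouknine, Y. (2002). Regularization of differential equations by fractional noise. *Stochastic Process. Appl.* **102** 103–116.

[21] Triebel, H. (1983). *Theory of Function Spaces*. Birkhäuser, Basel.

[22] Tudor, C. A. and Viens, F. G. (2007). Statistical aspects of the fractional stochastic calculus. *Ann. Statist.* **35** 1183–1212.

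[23] Xiao, Y. (1997). Hölder conditions for the local times and the Hausdorff measure of the level sets of Gaussian random fields. *Probab. Theory Related Fields* **109** 129–157.

[24] Zolotarev, V. M. (1986). *One-Dimensional Stable Distributions*. Amer. Math. Soc., Providence, RI.
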